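\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ins}{\operatorname{ins}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spa}{\operatorname{span}}

\begin{document}

\title{Quasiequilibria with uncountably many players:\\ fixed points without continuous selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasiequilibrium problems whose constraint maps are lower semicontinuous, with convex but not necessarily closed values, are usually solved through a selection theorem of Michael.
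That theorem is false on uncountable products of intervals.
We prove that its fixed point consequence is nevertheless true on every product of compact convex sets in locally convex spaces: any family of lower semicontinuous maps with nonempty finite dimensional convex values has a collective fixed point.
On metrizable factors infinite dimensional values of Michael's type are allowed, and maps with closed graph may be added to the family.
This yields a Ky Fan minimax inequality for quasiequilibria on arbitrary products, and equilibria of generalized games with any set of players, together with information on their position.
In contrast, Browder's theorem on continua of fixed points holds for countable families of lower semicontinuous interval-valued maps and fails for uncountable ones.
\end{abstract}

\section{Introduction}

The Ky Fan minimax inequality \cite{Fa72} solves equilibrium problems on a fixed compact convex set.
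In a quasiequilibrium problem the feasible set $K(x)$ moves with the point $x$, so that even the existence of a feasible point is a fixed point problem.
The main example is a generalized game, where $K$ is the product of the constraint maps of the players.

Cubiotti \cite{Cu95,Cu97} showed that in $\R^n$ the map $K$ needs neither closed graph nor closed values: one can work with a lower semicontinuous convex-valued map whose set of fixed points is closed.
In this setting Castellani, Giuli and Pappalardo \cite{CaGiPa18} obtained a theorem which contains the finite dimensional Ky Fan inequality and locates a solution.
Their tool is a fixed point result deduced from Michael's selection theorem for maps with nonclosed values \cite{Mi56}.
Using variants of that selection theorem, Castellani and Giuli treated infinite dimensional problems \cite{CaGi15,CaGi20} and games with countably many players \cite{CaGi23}.

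As recalled in \cite[Remark 2.1]{CaGiPa18}, the selection theorem is valid on perfectly normal domains.
In fact it characterizes them, and an uncountable product of nontrivial strategy sets is never perfectly normal.
This suggests a question.
\emph{Does the restriction on the domain belong to the existence theorem, or only to its proof?}
The question already has content when each player chooses a number in $[0,1]$.
The results for an arbitrary set of players that we know do not answer it: they require open lower sections or closed graphs, or they give feasibility only for a closure of the constraints (see \cite{Yu98}).
The closest one is Wu's fixed point theorem \cite{Wu97}, which concerns the closed convex hulls of lower semicontinuous maps with compact metrizable ranges.

We show that the restriction belongs only to the proof.
The set of players can be arbitrary and, if the constraint sets are finite dimensional, the strategy sets need not be metrizable.
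Since continuous selections may not exist, we carry out Michael's construction at just one point, which is determined along the way.
Section 2 collects the tools.
Section 3 contains the fixed point theorem, an example showing that its parametric version is false, and the applications to quasiequilibria and games.

\section{Basic concepts}

All locally convex spaces are real and Hausdorff, and $\N:=\{1,2,\dots\}$.
A set-valued map $\Phi:X\rightrightarrows Y$ is lower semicontinuous if $\{x:\Phi(x)\cap\Omega\ne\emptyset\}$ is open for every open $\Omega\subseteq Y$.
It has open lower sections if $\{x:y\in\Phi(x)\}$ is open for every $y$.
A property holds \emph{on} $D\subseteq X$ if it holds for the restriction to $D$.
We write $\gph\Phi$ for the graph, $\fix\Phi$ for the set of fixed points, and $\partial_XD$ for the boundary of $D$ in $X$.

Lower semicontinuity is preserved by finite unions, finite sums, convex hulls, multiplication by continuous scalar functions and composition with continuous maps.
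It is also preserved by intersection with a map having open graph (see \cite[Proposition 3.1]{CaGiPa18}).
We need two more standard facts, the second of which is essentially \cite[Lemma 4.1]{Mi56}.

\begin{lemma}\label{le:paste}
Let $D\subseteq X$ be closed and let $\Phi:X\rightrightarrows Y$ and $\Psi:D\rightrightarrows Y$ be lower semicontinuous, with $\Psi(x)\subseteq\Phi(x)$ for $x\in\partial_XD$.
Then the map equal to $\Psi$ on $D$ and to $\Phi$ outside $D$ is lower semicontinuous.
\end{lemma}
\begin{proof}
Only points $x\in\partial_XD$ have to be checked.
An open set meeting $\Psi(x)$ also meets $\Phi(x)$.
Hence, for $x'$ near $x$, it meets $\Phi(x')$, and it meets $\Psi(x')$ if $x'\in D$.
\end{proof}

\begin{lemma}\label{le:approx}
Let $X$ be a compact Hausdorff space, $Y$ a convex subset of a locally convex space and $V$ an open convex symmetric neighborhood of $0$.
If $S:X\rightrightarrows Y$ is lower semicontinuous with nonempty convex values, there is a continuous $\gamma:X\to Y$ with $\gamma(x)\in S(x)+V$ for all $x$.
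\end{lemma}
\begin{proof}
The open sets $\{x:y\in S(x)+V\}$, $y\in Y$, cover $X$.
Take a finite subcover given by $y^1,\dots,y^m$ and a subordinate partition of unity $(\lambda_k)$, and put $\gamma:=\sum_k\lambda_ky^k$.
\end{proof}

Our existence proofs rest on the following classical result \cite{Fa52,Gl52}.

\medskip
\noindent{\bf Kakutani--Fan--Glicksberg Theorem.}
\emph{If $X$ is a nonempty compact convex subset of a locally convex space, each map $X\rightrightarrows X$ with closed graph and nonempty convex values has a fixed point.}
\medskip

The next one, contained in \cite[Theorem 3.1$'''$]{Mi56}, is used only for comparison.

\medskip
\noindent{\bf Michael selection Theorem.}
\emph{Let $n\in\N$.
A $T_1$ space $X$ is perfectly normal if and only if each lower semicontinuous map $X\rightrightarrows\R^n$ with nonempty convex values has a continuous selection.}

\begin{example}\label{ex:nosel}
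Let $A$ be uncountable and define $\Phi:[0,1]^A\rightrightarrows[0,1]$ by $\Phi(0):=\{0\}$ and $\Phi(x):=(0,1]$ for $x\neq0$.
This map is lower semicontinuous.
A continuous selection would vanish exactly at the origin, which is impossible because $\{0\}$ is not a $G_\delta$ set.
For the same reason no neighborhood of the origin carries a continuous selection.
\end{example}

We also use Michael's inside points \cite[Section 5]{Mi56}, which were applied to quasiequilibria in \cite{CaGi15,CaGi20}.
Let $A$ be a nonempty compact convex subset of a locally convex space.
A face of $A$ is a convex subset which contains $y,z\in A$ whenever it contains $ty+(1-t)z$ for some $t\in(0,1)$.
The set $\ins A$ of inside points consists of the points of $A$ lying in no closed face other than $A$.
A nonempty convex set $B$ with compact closure belongs to the class $\mathcal D$ if $\ins\cl B\subseteq B$.
Compact convex sets belong to $\mathcal D$.
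So do bounded finite dimensional convex sets, for which $\ins\cl B$ is the relative interior $\ri B$.

Since $A$ is convex, bounded and complete, $(y_n)\mapsto\sum_n2^{-n}y_n$ is a well defined continuous map from $A^\N$ to $A$.
The next lemma is the argument of \cite[Lemma 5.1]{Mi56}.

\begin{lemma}\label{le:inside}
If $\{y_n:n\in\N\}$ is a dense subset of $A$, then $\sum_n2^{-n}y_n\in\ins A$.
\end{lemma}
\begin{proof}
For each $n$ the sum equals $2^{-n}y_n+(1-2^{-n})z_n$ with $z_n\in A$.
A closed face containing the sum therefore contains every $y_n$, and so it is $A$.
\end{proof}

\section{Existence results}

Throughout this section $I$ is an arbitrary nonempty set, $C_i$ is a nonempty compact convex subset of a locally convex space $E_i$, and $C:=\prod_{i\in I}C_i$ has the product topology.
We call $\Phi_i:C\rightrightarrows C_i$ \emph{admissible} if it is lower semicontinuous with nonempty convex values and at least one of the following conditions holds:
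\begin{itemize}
\item every value $\Phi_i(x)$ is finite dimensional (the dimensions need not be bounded);
\item $C_i$ is metrizable.
\end{itemize}

\begin{theorem}\label{th:fixed}
Let $L\subseteq I$ and let $\Phi_i:C\rightrightarrows C_i$, $i\in I$, be set-valued maps such that
\begin{enumerate}
\item[\em i)] $\Phi_i$ is admissible for $i\in L$,
\item[\em ii)] $\Phi_i$ has closed graph and nonempty convex values for $i\in I\setminus L$.
\end{enumerate}
Then there is $x\in C$ with $x_i\in\ins\cl\Phi_i(x)$ for $i\in L$ and $x_i\in\Phi_i(x)$ for $i\in I\setminus L$.
In particular, if the maps in {\em i)} have finite dimensional values, or more generally values in $\mathcal D$, then $x_i\in\Phi_i(x)$ for all $i\in I$.
\end{theorem}

\begin{proof}
We replace each variable by a sequence of variables.
Let $X:=\prod_{i\in I}C_i^\N$, with points $\xi=(\xi_{i,n})$, and define the continuous map $\sigma:X\to C$ by
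\[
\sigma(\xi)_i:=\sum_{n}2^{-n}\xi_{i,n}.
\]
Put $T_i:=\Phi_i\circ\sigma$ and
\begin{align*}
Q&:=\{\xi\in X:\xi_{i,n}\in T_i(\xi)\mbox{ for all }i\in I\setminus L,\ n\in\N\},\\
R_i&:=\{\xi\in X:\cl\{\xi_{i,n}:n\in\N\}=\cl T_i(\xi)\},\qquad i\in L.
\end{align*}
If $\xi\in Q\cap\bigcap_{i\in L}R_i$, then $x:=\sigma(\xi)$ is the required point, by Lemma \ref{le:inside} for $i\in L$ and because $\Phi_i(x)$ is compact and convex for $i\notin L$.
The set $Q$ is closed, but in general the sets $R_i$ are not.

A \emph{prescription} on $M\subseteq L$ is a family $p=(p_s)$, indexed by a finite set $\dom p\subseteq M\times\N$, where for $s=(i,n)$ the map $p_s:X\rightrightarrows C_i$ is lower semicontinuous with nonempty convex values and $p_s(\xi)\subseteq T_i(\xi)$ for all $\xi$.
We write $q\le p$ if $\dom q\supseteq\dom p$ and $\gph q_s\subseteq\gph p_s$ for all $s\in\dom p$.
The set
\[
Z(p):=\{\xi\in X:(\xi,\xi_s)\in\cl\gph p_s\mbox{ for all }s\in\dom p\}
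\]
is closed, and $q\le p$ implies $Z(q)\subseteq Z(p)$.
For the empty prescription, $Z(\emptyset)=X$.

Let $p$ be a prescription on $M$.
A closed set $B\subseteq X$ is \emph{$M$-unavoidable below $p$} if $B\cap Z(q)\ne\emptyset$ for every prescription $q\le p$ on $M$.
It is then $M$-unavoidable below each such $q$.
When $p=\emptyset$ we just say that $B$ is $M$-unavoidable.

\medskip
\noindent\emph{Step 1. The set $Q$ is $L$-unavoidable.}

Fix a prescription $p$ on $L$.
For $s=(i,n)\in\dom p$ let $V_s$ be an open convex symmetric neighborhood of $0$ in $E_i$, and put $V:=(V_s)$.
Lemma \ref{le:approx} gives continuous maps $\gamma_s:X\to C_i$ with $\gamma_s(\xi)\in p_s(\xi)+V_s$.
Consider the product map $X\rightrightarrows X$ whose component $s=(i,n)$ is $\{\gamma_s(\xi)\}$ if $s\in\dom p$, is $T_i(\xi)$ if $i\notin L$, and is $C_i$ otherwise.
By the Kakutani--Fan--Glicksberg Theorem it has a fixed point $\xi^V$.
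Thus $\xi^V\in Q$, and there are $y^V_s\in p_s(\xi^V)$ with $\xi^V_s-y^V_s\in V_s$.
Direct the families $V$ by reverse inclusion.
Along a subnet $\xi^V\to\xi\in Q$, and hence $y_s^V\to\xi_s$.
Therefore $\xi\in Q\cap Z(p)$.

\medskip
\noindent\emph{Step 2. Let $B$ be $M$-unavoidable below $p$ and let $\mathcal U$ be any family of open subsets of $X$.
There are a prescription $p'\le p$ on $M$ and a closed set $B'\subseteq B$, $M$-unavoidable below $p'$, such that $B'$ either misses all members of $\mathcal U$ or is contained in one of them.}

If $B\setminus\bigcup\mathcal U$ is $M$-unavoidable below $p$, we are done.
Otherwise $B\cap Z(q^0)\subseteq\bigcup\mathcal U$ for some $q^0\le p$ on $M$.
By compactness and regularity, $B\cap Z(q^0)$ is a finite union of closed sets $A_1,\dots,A_m$, each contained in a member of $\mathcal U$.
Suppose that no $A_k$ is $M$-unavoidable below any $p'\le p$.
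Then we find successively prescriptions $q^0\ge q^1\ge\dots\ge q^m$ on $M$ with $A_k\cap Z(q^k)=\emptyset$.
This gives $B\cap Z(q^m)=\emptyset$, a contradiction.

\medskip
\noindent\emph{Step 3. Let $M\neq\emptyset$ and let $B$ be $M$-unavoidable.
There are a nonempty countable set $J\subseteq M$ and an $(M\setminus J)$-unavoidable closed set $B^*\subseteq B\cap\bigcap_{i\in J}R_i$.}

We construct closed sets $B=B_1\supseteq B_2\supseteq\cdots$ and prescriptions $\emptyset=p^1\ge p^2\ge\cdots$ on $M$ such that $B_k$ is $M$-unavoidable below $p^k$.
Fix $i_0\in M$, and let $J_k$ be the finite set formed by $i_0$ and the indices $i$ occurring in $\dom p^k$.
For each $i\in M$ we also keep a nonempty countable set $\Lambda_i$ of continuous linear functionals on $E_i$, which may grow during the construction.
If $C_i$ is metrizable, we start with a set separating the points of $C_i$.
Such a set exists because the complement of the diagonal in $C_i\times C_i$ is Lindel\"of.
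Otherwise we start with $\{0\}$.
A \emph{$\Lambda_i$-map} is a linear map $\ell:E_i\to\R^d$, for some $d\in\N$, whose components lie in $\Lambda_i$.

The passage from stage $k$ to stage $k+1$ is one of the following operations, for some $i\in J_k$.

\begin{enumerate}
\item[a)]
\emph{Data: $n,m\in\N$ and a $\Lambda_i$-map $\ell:E_i\to\R^d$.}
Let $S:=p^k_{(i,n)}$ if $(i,n)\in\dom p^k$, and $S:=T_i$ otherwise.
By Lemma \ref{le:approx} there is a continuous $\gamma:X\to\R^d$ with $\dist(\gamma(\xi),\ell(S(\xi)))<1/m$ for all $\xi$.
Set
\[
p^{k+1}_{(i,n)}(\xi):=\{y\in S(\xi):\|\ell(y)-\gamma(\xi)\|<1/m\},
\]
and leave $B_k$ and the other components of $p^k$ unchanged.
The new map has nonempty convex values, and it is lower semicontinuous as the intersection of $S$ with a map having open graph.
For $\xi\in Z(p^{k+1})$ we have $\|\ell(\xi_{i,n})-\gamma(\xi)\|\le1/m$, whence
\begin{equation}\label{eq:a}
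\dist\bigl(\ell(\xi_{i,n}),\ell(T_i(\xi))\bigr)\le2/m.
\end{equation}

\item[b)]
\emph{Data: a $\Lambda_i$-map $\ell:E_i\to\R^d$ and an open ball $O\subseteq\R^d$ with rational center and radius.}
Apply Step 2 to $B_k$, $p^k$ and the single open set
$U:=\{\xi:\ell(T_i(\xi))\cap O\ne\emptyset\}$, obtaining $B_{k+1}$ and $p'$.
If $B_{k+1}\cap U=\emptyset$, put $p^{k+1}:=p'$.
If $B_{k+1}\subseteq U$, choose a closed set $N\subseteq U$ containing $B_{k+1}$ in its interior, and an $n$ with $(i,n)\notin\dom p'$.
Obtain $p^{k+1}$ by adding to $p'$ the component
\[
p^{k+1}_{(i,n)}(\xi):=\begin{cases}
T_i(\xi)\cap\ell^{-1}(O)&\mbox{if }\xi\in N,\\
T_i(\xi)&\mbox{if }\xi\notin N,
\end{cases}
\]
which is lower semicontinuous by Lemma \ref{le:paste}.
In both cases every $\xi\in B_{k+1}\cap Z(p^{k+1})$ satisfies
\begin{equation}\label{eq:b}
\ell(T_i(\xi))\cap O\ne\emptyset\quad\Rightarrow\quad\ell(\xi_{i,n})\in\cl O\mbox{ for some }n.
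\end{equation}

\item[c)]
\emph{Data: $n,d\in\N$. This operation is used only if $C_i$ is not metrizable.}
In this case the space $Y_{i,n}(\xi):=\spa(T_i(\xi)\cup\{\xi_{i,n}\})$ is finite dimensional.
For \emph{every} continuous linear map $\ell:E_i\to\R^d$ put
\[
U_\ell:=\{\xi:\ell(Y_{i,n}(\xi))=\R^d\}.
\]
These sets are open, because $\xi\mapsto T_i(\xi)\cup\{\xi_{i,n}\}$ is lower semicontinuous and small perturbations of a basis of $\R^d$ are bases.
By the Hahn--Banach theorem their union is $\{\xi:\dim Y_{i,n}(\xi)\ge d\}$.
Apply Step 2 to this family to obtain $B_{k+1}$ and $p^{k+1}$.
If $B_{k+1}$ is contained in some $U_\ell$, add the components of one such $\ell$ to $\Lambda_i$.
Then every $\xi\in B_{k+1}$ satisfies
\begin{equation}\label{eq:c}
\dim Y_{i,n}(\xi)=d\quad\Rightarrow\quad\mbox{some $\Lambda_i$-map is injective on }Y_{i,n}(\xi).
\end{equation}
\end{enumerate}

An operation is specified by its type, the index $i$ and its data.
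At each stage countably many operations are available, and they remain available afterwards.
List them in a sequence when the stage is reached.
Fix in advance a surjection $k\mapsto(\alpha(k),\beta(k))$ from $\N$ onto $\N\times\N$ with $\alpha(k)\le k$, and perform at stage $k$ the operation in position $\beta(k)$ of the list made at stage $\alpha(k)$.
In this way every operation that ever becomes available is performed.
From now on $\Lambda_i$ denotes the union of its successive versions.
Put
\[
J:=\bigcup_kJ_k,\qquad B^*:=\bigcap_k\bigl(B_k\cap Z(p^k)\bigr).
\]

Let $q$ be a prescription on $M\setminus J$.
Its domain is disjoint from $\dom p^k$, so $p^k\cup q$ is a prescription on $M$ and $p^k\cup q\le p^k$.
The compact sets $B_k\cap Z(p^k)\cap Z(q)$ are therefore nonempty, and they decrease.
Hence $B^*$ is $(M\setminus J)$-unavoidable.

Now fix $\xi\in B^*$ and $i\in J$.
Then (\ref{eq:a}) and (\ref{eq:b}) hold for all data, and so does (\ref{eq:c}) if $C_i$ is not metrizable.
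Let $A:=\cl T_i(\xi)$, let $\pi:E_i\to\R^{\Lambda_i}$ be the evaluation map, and fix $n$.
By (\ref{eq:a}), $\ell(\xi_{i,n})\in\ell(A)$ for every $\Lambda_i$-map $\ell$.
Since $A$ is compact, $\pi(\xi_{i,n})\in\pi(A)$.
Moreover $\pi$ is injective on $A\cup\{\xi_{i,n}\}$.
If $C_i$ is metrizable, this follows from the initial choice of $\Lambda_i$.
Otherwise $A\cup\{\xi_{i,n}\}$ lies in the finite dimensional, hence closed, space $Y_{i,n}(\xi)$, and either this space is $\{0\}$ or (\ref{eq:c}) applies.
Consequently $\xi_{i,n}\in A$ for all $n$, and $\pi$ is a homeomorphism of $A$ onto $\pi(A)$.
By (\ref{eq:b}) the points $\pi(\xi_{i,n})$ are dense in $\pi(A)$.
Thus $\xi\in R_i$.

\medskip
\noindent\emph{Step 4. Conclusion.}

Consider the pairs $(J,B)$ where $J\subseteq L$ and $B$ is an $(L\setminus J)$-unavoidable closed subset of $Q\cap\bigcap_{i\in J}R_i$.
By Step 1, $(\emptyset,Q)$ is such a pair.
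Declare a pair larger when $J$ is larger and $B$ is smaller.
A nonempty chain $(J_\nu,B_\nu)$ has the upper bound $(\bigcup J_\nu,\bigcap B_\nu)$.
Indeed, if $q$ is a prescription on $L\setminus\bigcup J_\nu$, the sets $B_\nu\cap Z(q)$ form a chain of nonempty compact sets.
By Zorn's lemma there is a maximal pair $(J,B)$, and Step 3 with $M=L\setminus J$ shows that $J=L$.
Finally $B=B\cap Z(\emptyset)\ne\emptyset$, so $Q\cap\bigcap_{i\in L}R_i\ne\emptyset$.
\end{proof}

\begin{remark}
The series $\sigma$ is Michael's, who applies it to a sequence of selections that is dense at every point.
Here density is achieved only on the final set $B$.
Step 2 is modeled on a familiar property of minimal upper semicontinuous compact-valued maps (see \cite{DrLa90}), and the bookkeeping in Step 3 is that of the Rasiowa--Sikorski construction of generic filters (see \cite{Ku80}).
\end{remark}

When $I=L$ is a singleton and $C\subseteq\R^n$, Theorem \ref{th:fixed} gives \cite[Corollary 2.1]{CaGiPa18}.
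When $L=I$ and all the $C_i$ are metrizable, Wu's theorem \cite{Wu97} provides a point with $x_i\in\cl\Phi_i(x)$ for all $i$.
Theorem \ref{th:fixed} moves all the coordinates to inside points at once, and for finite dimensional values it needs no metrizability.

\begin{remark}
A condition on the values is needed to get $x_i\in\Phi_i(x)$, even for a single map.
In $[0,1]^\N$ let $P_0$ and $P_1$ be the sets of sequences eventually equal to $0$ and to $1$, respectively.
They are disjoint, convex, dense and of countable algebraic dimension.
The map with value $P_1$ on $P_0$ and value $P_0$ elsewhere is lower semicontinuous and has no fixed point.
\end{remark}

One might expect every topological consequence of the selection theorem to survive in the same way.
This is not so.
Browder's theorem \cite{Br60} (see also \cite{SoSo22}) says that, for a continuous $\varphi:[0,1]\times C\to C$, the set $\{(t,x):x=\varphi(t,x)\}$ contains a continuum, that is a compact connected set, meeting both $\{0\}\times C$ and $\{1\}\times C$.
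Let the $C_i$ be intervals and let $\Phi_i:[0,1]\times C\rightrightarrows C_i$ be lower semicontinuous with nonempty convex values.
If $I$ is countable, the Michael selection Theorem applies, and so
\[
\Sigma:=\{(t,x)\in[0,1]\times C:x_i\in\Phi_i(t,x)\mbox{ for all }i\in I\}
\]
contains such a continuum.
For arbitrary $I$, Theorem \ref{th:fixed} shows that $\Sigma$ projects onto $[0,1]$.
However, the continuum can be lost as soon as $I$ has cardinality $\aleph_1$.

\begin{example}\label{ex:browder}
Let $A\subseteq(0,1)$ be uncountable, $I:=A\cup\{*\}$, $C_a:=[-1,1]$ for $a\in A$ and $C_*:=[0,1]$.
Let $\rho$ be the nearest point projection of $\R$ onto $[-1,1]$, and define
\[
\Phi_a(t,x):=\{\rho(x_a+t-a)\},\qquad
\Phi_*(t,x):=\begin{cases}
(0,1]&\mbox{if }|x_a|<1\mbox{ for some }a\in A,\\
\{0\}&\mbox{otherwise.}
\end{cases}
\]
The maps $\Phi_a$ are continuous.
The map $\Phi_*$ is lower semicontinuous, since it takes the value $(0,1]$ on an open set.
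On $\Sigma$ we have $x_a=1$ if $t>a$ and $x_a=-1$ if $t<a$, so the coordinates other than $x_*$ run through a variant of the lexicographic square.

Suppose that a continuum $\Gamma\subseteq\Sigma$ meets both $\{0\}\times C$ and $\{1\}\times C$.
For each $a\in A$ the coordinate $x_a$ takes the values $-1$ and $1$ on $\Gamma$, hence it vanishes at some point of $\Gamma$.
This point has the form $(a,x^a)$, with $x^a_*>0$ and $x^a_b=\operatorname{sign}(a-b)$ for all $b\in A$.
Since $A$ is uncountable, there are $\delta>0$ and a strictly monotone sequence $(a_k)$ in $A$ with $x_*^{a_k}\ge\delta$.
For each $b\in A$ the sequence $\operatorname{sign}(a_k-b)$ is eventually equal to $1$ or eventually equal to $-1$.
Thus a cluster point $(t,x)\in\Gamma$ of the sequence $(a_k,x^{a_k})$ satisfies $|x_b|=1$ for all $b\in A$, and $x_*\ge\delta$.
This contradicts $x_*\in\Phi_*(t,x)=\{0\}$.
\end{example}

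We turn to quasiequilibria.
Let $K_i:C\rightrightarrows C_i$ be constraint maps and put $K(x):=\prod_{i\in I}K_i(x)$.
Given functions $f_i:C\times C_i\to\R$ with $f_i(x,x_i)=0$ for all $x$, consider the system
\begin{equation}\label{eq:system}
\mbox{find }x\in K(x)\mbox{ such that }f_i(x,y_i)\ge0\mbox{ for all }i\in I,\ y_i\in K_i(x),
\end{equation}
and put $F_i(x):=\{y_i\in C_i:f_i(x,y_i)<0\}$.
Following the alternative in \cite[Remark 3.2]{CaGiPa18}, we call a solution \emph{located} if it belongs to $\partial_C\fix K$, or if its inequalities hold for all $i\in I$ and all $y_i\in C_i$.

\begin{theorem}\label{th:system}
Let each $C_i$ be finite dimensional, let each $K_i$ be lower semicontinuous with nonempty convex values, and let $\fix K$ be closed.
If, for every $i\in I$,
\begin{enumerate}
\item[\em i)] $F_i$ has convex values on $\fix K$,
\item[\em ii)] $F_i$ is lower semicontinuous on $\fix K$,
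\item[\em iii)] $F_i\cap K_i$ is lower semicontinuous on $\partial_C\fix K$,
\end{enumerate}
then {\em(\ref{eq:system})} has a located solution.
\end{theorem}
\begin{proof}
Write $D:=\fix K$ and $\Delta:=\partial_CD$.
Let $G_i$ be equal to $F_i\cap K_i$ on $\Delta$ and to $F_i$ on $D\setminus\Delta$.
It is lower semicontinuous on $D$ by Lemma \ref{le:paste}.
In the spirit of the augmented preferences of \cite{GaMa75}, define
\[
\Phi_i(x):=\begin{cases}
\co(\{x_i\}\cup G_i(x))&\mbox{if }x\in D,\\
K_i(x)&\mbox{if }x\notin D.
\end{cases}
\]
On $\Delta$ we have $\Phi_i(x)\subseteq K_i(x)$, so $\Phi_i$ is admissible by Lemma \ref{le:paste}.
Theorem \ref{th:fixed} gives $x$ with $x_i\in\ri\Phi_i(x)$ for all $i$.
If $x\notin D$ we get $x\in K(x)$, which is absurd.
Hence $x\in D$.

Suppose that $G_i(x)\neq\emptyset$ for some $i$.
This convex set does not contain $x_i$.
By proper separation \cite[Theorem 11.3]{Ro70} there is a linear functional $\ell$ with $\ell\ge\ell(x_i)$ on $G_i(x)$, the inequality being strict somewhere.
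Then $\ell$ is not constant on $\Phi_i(x)$ and attains its minimum at $x_i\in\ri\Phi_i(x)$, which is impossible.
So all the sets $G_i(x)$ are empty, and $x$ is a located solution.
\end{proof}

For one player this is \cite[Theorem 3.1 and Remark 3.2]{CaGiPa18}, and no hypothesis has been added in passing to an arbitrary set of players.
Only the joint feasible set is required to be closed.
The individual sets $\{x:x_i\in K_i(x)\}$ need not be, so the finite intersection property cannot be applied to them.

Next we allow infinite dimensional factors and consider a single bifunction $f:C\times C\to\R$ vanishing on the diagonal.
The problem is
\begin{equation}\label{eq:qep}
\mbox{find }x\in K(x)\mbox{ such that }f(x,y)\ge0\mbox{ for all }y\in K(x).
\end{equation}
Put $F(x):=\{y\in C:f(x,y)<0\}$.
A solution is located if $x\in\partial_C\fix K$ or $F(x)=\emptyset$.

\begin{theorem}\label{th:kyfan}
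Let each $K_i$ be admissible with values in $\mathcal D$, and let $\fix K$ be closed.
If
\begin{enumerate}
\item[\em i)] $F$ has convex values on $\fix K$,
\item[\em ii)] $F$ has open lower sections on $\fix K$,
\item[\em iii)] $\gph F\cap(\partial_C\fix K\times C)$ is open in $\partial_C\fix K\times C$,
\end{enumerate}
then {\em(\ref{eq:qep})} has a located solution.
\end{theorem}
\begin{proof}
The set $D:=\fix K$ is nonempty by Theorem \ref{th:fixed}.
Put $\Delta:=\partial_CD$ and suppose that there is no located solution.
Call \emph{box} a set $W=\prod_iW_i$ where each $W_i$ is convex and open in $C_i$, and $W_i=C_i$ for all but finitely many $i$.
We claim that for every $z\in D$ there are a point $y$, a box $W\ni y$ and an open neighborhood $N$ of $z$ in $D$ such that
\begin{align}
&y\in F(x)\ \mbox{ and }\ K(x)\cap W\ne\emptyset&&\mbox{for }x\in N,\label{eq:N1}\\
&\cl W\subseteq F(x)&&\mbox{for }x\in N\cap\Delta.\label{eq:N2}
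\end{align}
If $z\in\Delta$, take $y\in F(z)\cap K(z)$ and obtain (\ref{eq:N2}) from iii).
Then shrink $N$, using ii) and the lower semicontinuity of finitely many $K_i$, to get (\ref{eq:N1}).
If $z\notin\Delta$, take $y\in F(z)$, $W:=C$ and $N:=\{x\in D\setminus\Delta:y\in F(x)\}$.

Choose finitely many such triples $(y^k,W^k,N^k)$ with $\bigcup_kN^k=D$, and a partition of unity $(\lambda_k)$ on $D$ with the support of $\lambda_k$ contained in $N^k$.
For $x\in D$ define
\[
\varphi(x):=\sum_k\lambda_k(x)y^k,\qquad P_i(x):=\sum_k\lambda_k(x)\cl W_i^k,\qquad P(x):=\prod_iP_i(x).
\]
Then $P(x)=\sum_k\lambda_k(x)\cl W^k$, and $P$ has closed graph by compactness.
By i), (\ref{eq:N1}) and (\ref{eq:N2}), we have $\varphi(x)\in F(x)$ on $D$ and $P(x)\subseteq F(x)$ on $\Delta$.
Since $x\notin F(x)$, the closed set $\fix P$ is disjoint from $\Delta$.
Take a continuous $\theta:D\to[0,1]$ equal to $1$ on $\Delta$ and to $0$ on $\fix P$, and put
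\[
\Psi_i(x):=(1-\theta(x))\varphi_i(x)+\theta(x)\sum_k\lambda_k(x)\bigl(K_i(x)\cap W_i^k\bigr),\qquad x\in D,
\]
where a term with $\lambda_k(x)=0$ is read as $\{0\}$.
The $k$-th term is lower semicontinuous on $N^k$ and on the complement of the support of $\lambda_k$, hence on $D$.
Thus $\Psi_i$ is lower semicontinuous with nonempty convex values, which are finite dimensional if those of $K_i$ are.
Moreover $\Psi_i(x)\subseteq P_i(x)$ on $D$ and $\Psi_i(x)\subseteq K_i(x)$ on $\Delta$.

By Lemma \ref{le:paste}, the map $\Phi_i$ equal to $\Psi_i$ on $D$ and to $K_i$ outside $D$ is admissible.
Theorem \ref{th:fixed} gives $x$ with $x_i\in\ins\cl\Phi_i(x)$ for all $i$.
If $x\notin D$, then $x\in K(x)$ because the values of the $K_i$ are in $\mathcal D$, and this is absurd.
So $x\in D$ and $x_i\in\cl\Psi_i(x)\subseteq P_i(x)$ for all $i$.
Hence $\theta(x)=0$ and $x=\varphi(x)\in F(x)$, contrary to $f(x,x)=0$.
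\end{proof}

\begin{remark}
Conditions i) and ii) hold under Ky Fan's assumptions, namely when $f$ is upper semicontinuous in $x$ and quasiconvex in $y$.
If $K(x)=C$ for all $x$, condition iii) is void.
In this case one can take $\theta=0$, so that the admissibility of the $K_i$ is not needed, and the statement becomes the Ky Fan minimax inequality in locally convex spaces.
\end{remark}

Our last result concerns generalized games.
Player $i$ minimizes a loss $u_i:C\to\R$, and a generalized Nash equilibrium is a solution of (\ref{eq:system}) with $f_i(x,y_i):=u_i(y_i,x_{-i})-u_i(x)$, where $x_{-i}$ denotes the strategies of the other players.

\begin{corollary}\label{co:game}
Let each $K_i$ be admissible with values in $\mathcal D$, and let $\fix K$ be closed.
If every $F_i$ has convex values and open graph on $\fix K$, then {\em(\ref{eq:system})} has a located solution.
In particular, a generalized Nash equilibrium exists if every $u_i$ is continuous on $C$ and quasiconvex in $x_i$.
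\end{corollary}
\begin{proof}
We reduce to one player in the manner of Borglin and Keiding \cite{BoKe76}.
With $D$ and $\Delta$ as above, the sets
\[
O_i:=\{x\in D:F_i(x)\cap K_i(x)\ne\emptyset\}\cup\{x\in D\setminus\Delta:F_i(x)\ne\emptyset\}
\]
are open in $D$.
If there is no located solution, they cover $D$.
Then $D=\bigcup_{i\in J}D_i$ for a finite set $J\subseteq I$ and closed sets $D_i\subseteq O_i$.
Put $F(x):=\emptyset$ for $x\notin D$ and
\[
F(x):=\{y\in C:y_i\in F_i(x)\mbox{ for all }i\in J\mbox{ with }x\in D_i\},\qquad x\in D.
\]
This map has convex values and no fixed point.
Its graph is open in $D\times C$, because a point near $x$ can belong only to those $D_i$ which contain $x$.
Moreover $F(x)\ne\emptyset$ on $D$ and $F(x)\cap K(x)\ne\emptyset$ on $\Delta$.
This contradicts Theorem \ref{th:kyfan}, applied to the bifunction equal to $-1$ on $\gph F$ and to $0$ elsewhere.
\end{proof}

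Games with lower semicontinuous constraints having nonclosed values are studied in \cite{Cu97} for finitely many players and in \cite{CaGi23} for countably many.
Corollary \ref{co:game} places no restriction on the number of players.
Its hypotheses do not restore the existence of selections.
To see this, take $C:=[0,1]\times[0,1]^A$ with $A$ uncountable, and give each player $a\in A$ the constant constraint $\{1\}$.
Give the remaining player the map $\Phi$ of Example \ref{ex:nosel}, with its value at the point $e:=(1)_{a\in A}$ enlarged to $[0,1]$.
All these maps are admissible and $\fix K=[0,1]\times\{e\}$ is closed, but $K$ has no continuous selection.

\section{Conclusions}

Perfect normality of the domain is necessary for selecting from all lower semicontinuous maps with finite dimensional convex values, but it plays no role in the existence of their fixed points.
As a consequence, the existence theorem of \cite{CaGiPa18} and its alternative on the position of a solution hold for any number of players.
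A version with open graphs holds on products of arbitrary compact convex sets in locally convex spaces.

What is lost with uncountably many players is continuation.
By Example \ref{ex:browder}, the feasible points of a one-parameter family of problems need not contain a continuum joining the initial problem to the final one.
It would be interesting to know whether they always contain a connected set, not necessarily compact, which does so.

\end{document}
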